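\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\T}{\mathbb T}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\D}{\mathcal D}
\newcommand{\G}{\mathcal G}
\newcommand{\M}{\mathcal M}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\1}{\mathbf 1}

\title{Worst-case fluctuations of the quadratic matching cost:\\
densities bounded above and below on the flat torus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\mu$ have a density $f$ on $\T^d$, $d\ge3$, and let $\mu_n$ be the
empirical measure of $n$ independent samples from $\mu$. For $f=1$ and
$d\ge5$, Feng showed that $W_2^2(\mu_n,\mu)$ has variance of order
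$n^{-1-4/d}$, whereas the product Poincar\'e inequality gives only
$n^{-1-2/d}$. We prove that this gain does not extend to densities bounded
above and below. For every sufficiently large fixed $\kappa$,
\[
\sup_{1/\kappa\le f\le\kappa}\Var\bigl(W_2^2(\mu_n,\mu)\bigr)\asymp n^{-1-2/d}.
\]
A single density, smooth away from one point, attains this order up to a
factor $(\log n)^2$ for all large $n$. Its standardized cost has a Gaussian
limit, even in dimension three. We also find the worst variance when $f=1$
outside a ball of given radius, up to constants for $d=3,4$ and up to a
factor $(\log n)^{4/d}$ for $d\ge5$.

The examples contain microscopic ratchets, which turn unbiased sampling
noise into a mean current of mass. A Faber--Krahn inequality for the graph
of optimal cells lets us convert this current into a variance lower bound.
\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

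\section{Introduction}

The transport cost between a probability measure and a sample from it is a
natural measure of goodness of fit, and its use requires knowing how much it
fluctuates. The general central limit theorem of del Barrio and Loubes
\cite{dBL19} does not answer this question, because its limiting variance is
zero when the sample comes from the reference measure.

The question was recently settled for the uniform measure on the flat torus.
Feng and Mordant \cite{FM26} treated dimensions two, three and four. Feng
\cite{Fen26} proved that for $d\ge5$ the cost is asymptotically Gaussian with
variance of order $n^{-1-4/d}$, by studying a random walk on the cells of the
optimal partition. As explained in \cite[Appendix~C]{Fen26}, the product
Poincar\'e inequality gives only $n^{-1-2/d}$. That inequality is also used
for concentration in other matching problems; see \cite{GKT26}.

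For $d\ge3$, the order of the mean cost does not depend on the fine structure
of the density, as long as the density is bounded above and below
\cite{Div21}. The Poincar\'e bound is equally robust. Such a density changes
the jump rates of the walk on a given partition only by bounded factors, so
one might expect the order $n^{-1-4/d}$ to be robust as well.

We show that it is not. Over densities with values in $[1/\kappa,\kappa]$,
for $\kappa$ large, the Poincar\'e bound is sharp in every dimension $d\ge3$.
The excess variance lies in the first Hoeffding component, which vanishes by
symmetry in the uniform case \cite[Lemma~2.1]{FM26}. The other components
obey the upper bounds of the uniform case for every density in the class, up
to a logarithmic factor when $d\ge5$.

We take from \cite{Fen26} the gradual transfer of mass between two sites and
the comparison of cell values along segments. In place of the cell-radius
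bounds used there, we use sections of the convex potential. Their volume
estimates go back to Caffarelli (see \cite{Fig17}), and they underlie the
Sobolev inequality and Green function bounds for the linearized
Monge--Amp\`ere operator \cite{TW08,Le15}. Our symmetric sections are
analogues of Macbeath regions and have the same overlap property
\cite{ELR70}. For regular densities, our upper bound is close in spirit to
the fast rates for empirical potentials in \cite{GSMS26}. The main new
ingredient is the construction in Section~\ref{sec:ratchet}.

\subsection{Model and results}

Throughout, $d\ge3$ and $\T^d=(\R/\Z)^d$. For $\kappa\ge1$, let $\D_\kappa$
be the set of probability densities on $\T^d$ with values in
$[1/\kappa,\kappa]$. Given $f\in\D_\kappa$, let $X_1,\dots,X_n$ be
independent with law $\mu=f\dd y$, and put
\[
\mu_n:=\frac1n\sum_{i=1}^n\delta_{X_i},\qquad W_n:=W_2^2(\mu_n,\mu).
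\]
We use the scales
\[
\sigma:=n^{-1/d},\qquad \ell:=\Bigl(\frac{\log n}n\Bigr)^{1/d},\qquad
\varepsilon_n:=\ell^2+n^{-1/2},\qquad v_n:=\frac{\varepsilon_n^2}n .
\]
For $0\le r\le1/2$, let $V_n(r)$ be the supremum of $\Var(W_n)$ over those
$f\in\D_\kappa$ that equal one outside the ball $B_r=B_r(0)$.

\begin{theorem}\label{thm:worst}
There is $\kappa_d$ such that, for every $\kappa\ge\kappa_d$, all
sufficiently large $n$ and all $0\le r\le1/2$,
\begin{gather}
cn^{-1-2/d}\le\sup_{f\in\D_\kappa}\Var(W_n)\le Cn^{-1-2/d},\label{eq:worst}\\
cr^{d+2}n^{-1-2/d}-Cv_n\le V_n(r)\le C\bigl(r^{d+2}n^{-1-2/d}+v_n\bigr),
\label{eq:defect}
\end{gather}
where $c,C>0$ depend only on $d,\kappa$. The lower bounds are attained by
smooth densities depending on $n$.
\end{theorem}

The following table compares the orders. The uniform column is from
\cite{FM26,Fen26}.
\begin{center}
\renewcommand{\arraystretch}{1.4}
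\begin{tabular}{cccc}
\hline
Dimension & Uniform density & $v_n$ & Worst density in $\D_\kappa$\\
\hline
$d=3$ & $n^{-2}$ & $n^{-2}$ & $n^{-5/3}$\\
$d=4$ & $n^{-2}\log n$ & $n^{-2}\log n$ & $n^{-3/2}$\\
$d\ge5$ & $n^{-1-4/d}$ & $n^{-1-4/d}(\log n)^{4/d}$ & $n^{-1-2/d}$\\
\hline
\end{tabular}
\end{center}
Since $V_n(r)\ge V_n(0)$, the bounds \eqref{eq:defect} determine $V_n(r)$ up
to constants for $d=3,4$, and up to $(\log n)^{4/d}$ for $d\ge5$. For
$d\ge4$, the smallest ball in which a change of density can alter the
variance order has radius $n^{-2/(d(d+2))}$, up to logarithms.

The effect also occurs for densities that do not depend on $n$.

\begin{theorem}\label{thm:fixed}
\begin{enumerate}
\item[(a)] There is $f\in\D_{\kappa_d}$, smooth away from one point, such
that
\[
\Var(W_n)\ge cn^{-1-2/d}(\log n)^{-2}
\]
for all large $n$. For this density,
$(W_n-\E W_n)/\sqrt{\Var(W_n)}\Longrightarrow N(0,1)$.
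\item[(b)] For every $\kappa$ and every fixed $f\in\D_\kappa$,
$\Var(W_n)=o(n^{-1-2/d})$.
\item[(c)] Let $d\ge4$ and $(d+2)/d<s<2$. There is $f\in\D_{\kappa_d}$,
smooth away from one point and in $W^{1,p}$ for all $1\le p<sd/(d+2)$, such
that $\Var(W_n)\ge cn^{-1-(2+s)/d}$ for all large $n$.
\end{enumerate}
\end{theorem}

By (b), some loss in (a) is unavoidable. By (c), the exponent $1+4/d$ fails
for densities in $W^{1,p}$ whenever $p<2d/(d+2)$, and in particular for
densities of bounded variation. For Lipschitz densities we prove
$\Var(W_n)\le Cv_n$; see Lemma~\ref{lem:upper}. In dimension three, (a)
contrasts with the non-Gaussian limit for the uniform density in \cite{FM26}.

The next result locates the excess variance.

\begin{theorem}\label{thm:linear}
For every $\kappa\ge1$, all sufficiently large $n$ and every $f\in\D_\kappa$,
there is a deterministic function $\bar w:\T^d\to[-d,d]$ such that
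\begin{equation}\label{eq:linear}
\Var\Bigl(W_n-\frac1n\sum_{i=1}^n\bar w(X_i)\Bigr)\le C_{d,\kappa}v_n .
\end{equation}
Along any sequence of densities in $\D_\kappa$ with
$\Var(W_n)/v_n\to\infty$, the standardized cost converges in law to $N(0,1)$.
\end{theorem}

The constant $\kappa_d$ is large, and the densities in
Theorem~\ref{thm:fixed}(a) and (c) are discontinuous at their singular point.
We do not decide whether the effect occurs for $\kappa$ close to one or for
continuous densities, nor where the exact Sobolev threshold lies.

\subsection{Proof strategy}

The argument answers two questions.
\begin{enumerate}
\item How can an unbiased sample produce a large transport potential?
\item Why does a large potential force a large variance?
\end{enumerate}

For the first, cut nearly empty channels parallel to $e_1$ through a densely
sampled region. On the axis of a channel place two small bumps, with expected
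numbers of sample points $\theta$ and $2\theta$, where $3\theta<1$. Each
sample point must receive one unit of mass. If exactly one bump is occupied,
its points absorb the mass of both bumps and draw the rest from the channel
wall. The mean mass moved from the light bump to the heavy one, minus the
mean mass moved back, is therefore about
\begin{equation}\label{eq:current}
\theta(e^{-\theta}-e^{-3\theta})-2\theta(e^{-2\theta}-e^{-3\theta})
=\theta e^{-\theta}(1-e^{-\theta})^2>0 .
\end{equation}
Borrowing a term from statistical physics, we call such a pair a ratchet.

We fill a box of size $r$ with ratchets at spacing of order $\sigma$, all
pointing toward its middle. Since $\E\mu_n=\mu$, no mass accumulates on
average, so the surrounding medium must carry a return current. The
displacement is half the gradient of the potential. The potential must
therefore reach size $r\sigma$, and its squared $L^2$ norm is at least of
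order $r^{d+2}\sigma^2$.

For the second question, we show that $\sqrt{n\Var(W_n)}$ equals the $L^2$
norm of the optimal weights, up to an error $O(\varepsilon_n)$. This needs
Green function bounds on the cell graph that use no regularity of $f$.

Section~\ref{sec:cells} collects basic estimates.
Section~\ref{sec:replacement} proves Theorem~\ref{thm:linear}.
Section~\ref{sec:ratchet} analyzes the ratchets, and Section~\ref{sec:upper}
gives the matching upper bound. Section~\ref{sec:proofs} proves
Theorems~\ref{thm:worst} and~\ref{thm:fixed}. Unless stated otherwise,
constants depend only on $d,\kappa$, and $n$ is large in terms of $d,\kappa$.

\section{Cells, weights, and displacements}\label{sec:cells}

\subsection{The optimal partition}

We identify objects on $\T^d$ with their periodic lifts. Consider finitely
many distinct sites $x\in\T^d$ with positive masses $m_x$ summing to one. By
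duality there are weights $w_x$ such that, with the maximum taken over all
lifted sites,
\[
\phi(y):=\max_x\{w_x-|x-y|^2\},\qquad
\varphi(y):=\tfrac12\bigl(|y|^2+\phi(y)\bigr),
\]
the function $\varphi$ is convex and $T:=\nabla\varphi$ transports $\mu$
optimally to $\sum_xm_x\delta_x$. The cell of a lifted site $x$ is the convex
polytope on which $x$ attains the maximum. It has $\mu$-mass $m_x$. The
normalization $\int\phi\dd\mu=0$ makes the weights unique and gives
$|\phi|\le d/2$ and $|w_x|\le d$. The displacement
$\xi(y):=T(y)-y=\frac12\nabla\phi(y)$ satisfies
\begin{equation}\label{eq:dual}
w_{T(y)}=\phi(y)+|\xi(y)|^2,\qquad
w_x\le\phi(y)+|x-y|^2\quad\text{for all sites $x$ and all $y$}.
\end{equation}
Monotonicity of $T$ gives
$\xi(y)\cdot(z-y)\le\xi(z)\cdot(z-y)+|z-y|^2$. Hence, at points of
differentiability with $\xi(y)\ne0$, and for every $s>0$,
\begin{equation}\label{eq:monotone}
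|\xi(y)|\le3|\xi(z)|+9s
\quad\text{whenever}\quad
\Bigl|z-y-2s\frac{\xi(y)}{|\xi(y)|}\Bigr|\le s .
\end{equation}

\subsection{The size of the weights}

Now take the sites $X_i$ with masses $1/n$, and write $w_i=w_{X_i}$. For a
random function $u$ on $\T^d$, put $\|u\|:=(\E\int|u|^2\dd\mu)^{1/2}$. The
central quantity of the paper is
\[
\Theta:=(\E w_1^2)^{1/2}+\ell^2=\|w_T\|+\ell^2 .
\]

Images in $\T^d$ of parallelepipeds $\Pi$ of diameter less than one form a
Vapnik--Chervonenkis class. By the relative deviation inequalities
\cite[Theorem~5.1]{BBL05}, for a suitable $C_d$ the event
\[
\G:=\Bigl\{|\mu_n(\Pi)-\mu(\Pi)|\le
C_d\bigl(\sqrt{\mu(\Pi)\ell^d}+\ell^d\bigr)\text{ for all such }\Pi\Bigr\}
\]
has probability at least $1-n^{-10}$. Weights, potentials and displacements
are bounded, so $\G^c$ is negligible in all expectations below. On $\G$,
\begin{equation}\label{eq:count}
\#\{i\ge2:X_i\in\Pi\}\ge cn|\Pi|\qquad\text{whenever }|\Pi|\ge C\ell^d .
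\end{equation}
Comparing masses on a fixed fine grid shows that $W_n\to0$ uniformly on $\G$.
By \eqref{eq:monotone}, there is then a sequence $\delta_n\to0$, depending
only on $d,\kappa$, with
\begin{equation}\label{eq:sup}
\|\xi\|_{L^\infty}\le\delta_n\qquad\text{on }\G .
\end{equation}

\begin{lemma}\label{lem:theta}
We have $\|\phi\|+\||\xi|^2\|\le C\Theta$.
\end{lemma}

\begin{proof}
By \eqref{eq:dual}, $\phi\le w_T$. For the negative part, divide the torus
into equal cubes $\Pi$ of side comparable to $\ell$ to which \eqref{eq:count}
applies. On $\Pi$ we have $\phi_-\le|w_i|+C\ell^2$ for each $X_i\in\Pi$.
Averaging over these sites gives, on $\G$,
\[
\int_\Pi\phi_-^2\dd\mu\le\frac Cn\sum_{X_i\in\Pi}w_i^2+C\ell^4|\Pi| .
\]
Summing gives $\|\phi\|\le C\Theta$. Finally, $|\xi|^2=w_T-\phi$.
\end{proof}

\subsection{A local energy estimate}

Fix a smooth even probability density $\eta$ supported in the unit ball of
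$\R^d$, and write $\eta_a=a^{-d}\eta(\cdot/a)$.

\begin{lemma}\label{lem:energy}
Let $\chi:\T^d\to[0,1]$ be $r^{-1}$-Lipschitz, with $r\le1$. Let $\Omega$
contain the $\sigma$-neighborhood of its support, and suppose that
$f\le\bar f\le\kappa$ on $\Omega$. Put
\[
A:=\E\int\chi^2|\xi|^2\dd\mu,\qquad \tilde A:=\E\int\chi^2|\xi|^2\dd y .
\]
Then
\[
A\le C_{d,\bar f}\Bigl(\sigma\sqrt{|\Omega|\tilde A}+\sigma^2|\Omega|\Bigr)
+C_{d,\kappa}\frac{\Theta^2}{r^2}.
\]
\end{lemma}

\begin{proof}
Put $G=\chi^2\phi$, so that $A=\E\int\chi^2w_T\dd\mu-\E\int G\dd\mu$. We have
\[
|\chi^2-\chi^2\circ T|\le\frac{2\chi|\xi|}r+\frac{|\xi|^2}{r^2},\qquad
|\chi^2-\eta_\sigma*\chi^2|\le\frac{2\sigma}r\1_\Omega .
\]
By Lemma~\ref{lem:theta}, replacing $\chi^2$ by
$(\eta_\sigma*\chi^2)\circ T$ in the first integral causes an error of at
most
\[
\mathrm{err}:=2\bigl(\sqrt A+\sigma\sqrt{\mu(\Omega)}\bigr)\Theta/r
+C\Theta^2/r^2 .
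\]
At each site $x$, \eqref{eq:dual} gives
$w_x(\eta_\sigma*\chi^2)(x)\le(\eta_\sigma*G)(x)+\sigma^2\1_\Omega(x)$.
With $\zeta:=\1_\Omega(\mu_n-\mu)$, it follows that
\begin{equation}\label{eq:energy}
A\le\E\int\eta_\sigma*G\dd\zeta+\E\int_\Omega(\eta_\sigma*G-G)\dd\mu
+\sigma^2\mu(\Omega)+\mathrm{err}.
\end{equation}
Each Fourier coefficient of $\zeta$ has second moment at most
$\mu(\Omega)/n$. Since $d\ge3$,
\[
\E\|\eta_\sigma*\zeta\|_{H^{-1}}^2\le\frac{\mu(\Omega)}n
\sum_{k\in\Z^d}\frac{|\hat\eta(\sigma k)|^2}{1+|k|^2}
\le C_d\sigma^2\mu(\Omega).
\]
Also $\|\eta_\sigma*G-G\|_{L^2}\le\sigma\|\nabla G\|_{L^2}$. The first two
terms of \eqref{eq:energy} are therefore at most
$C_{d,\bar f}\,\sigma|\Omega|^{1/2}(\E\|G\|_{H^1}^2)^{1/2}$. Finally,
$\E\|G\|_{H^1}^2\le8\tilde A+C\Theta^2/r^2$, and Young's inequality completes
the proof.
\end{proof}

We record the standard bounds that follow; compare \cite{Div21} and
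\cite[Appendix~C]{Fen26}.

\begin{corollary}\label{cor:poincare}
For $f\in\D_\kappa$, we have $\E W_n\le C\sigma^2$ and
$\Var(W_n)\le C\sigma^2/n$.
\end{corollary}

\begin{proof}
For $\chi=1$, \eqref{eq:energy} holds without the error term, and
$\|\phi\|_{H^1}^2\le CW_n$. Thus $\E W_n\le C\sigma\sqrt{\E W_n}+\sigma^2$.
The cost is Lipschitz in the sites, with
$\nabla_{X_i}W_n=2\int_{\{T=X_i\}}\xi\dd\mu$ almost everywhere, as in
\cite[Lemma~2.2]{FM26}. Hence $\sum_i|\nabla_{X_i}W_n|^2\le4W_n/n$. The
Poincar\'e constant of $\mu^{\otimes n}$ equals that of $\mu$, which is at
most $C$.
\end{proof}

\section{Replacement estimates}\label{sec:replacement}

Fix a sample satisfying \eqref{eq:count}, put $p=X_1$, and let $q$ be a
further point. Following \cite[Section~3.1]{Fen26}, for $0<s<1$ give mass
$(1-s)/n$ to $p$, mass $s/n$ to $q$, and mass $1/n$ to each background site
$X_2,\dots,X_n$. Until the end of Section~\ref{sec:one}, the potential and
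cells refer to this problem.

Assume for now that $f$ is smooth. For a face $F$ between lifted sites $a,b$,
put $\lambda_F=|a-b|$ and let $\nu_F=(b-a)/\lambda_F$ be its normal. For a
vector $u$ indexed by sites, let $\Delta_Fu=u_b-u_a$. The cell masses are
$C^1$ functions of the weights. Their Jacobian is the graph Laplacian $H$
given by
\[
u^{\mathsf T}Hu=\sum_F\frac{|\Delta_Fu|^2}{2\lambda_F}
\int_Ff\dd\mathcal H^{d-1},
\]
where faces are counted modulo $\Z^d$; see \cite{KMT19} and, for the periodic
setting, the proof of \cite[Lemma~2.1]{Fen26}. The kernel of $H$ consists of
constants. Thus $w(s)$ is $C^1$. Writing $W(s)$ for the cost and a dot for
the derivative in $s$, we have
\begin{equation}\label{eq:response}
H\dot w=\frac{e_q-e_p}n,\qquad\sum_xm_x\dot w_x=0,\qquad
\dot W=\frac{w_q-w_p}n .
\end{equation}

\subsection{Symmetric sections}

For $\ell^2\le t\le1$, define the symmetric convex set
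\[
S(y):=\{z\in\R^d:\varphi(y+z)+\varphi(y-z)-2\varphi(y)\le t\}.
\]
Since $|\phi|\le d/2$, it lies in a ball of radius $C_d$.

\begin{lemma}\label{lem:sections}
We have $|S(y)|\ge ct^{d/2}$. If $v\in y+S(y)/8$, then
\begin{equation}\label{eq:engulf}
S(y)/4\subset S(v)\subset4S(y),\qquad (T(v)-T(y))\cdot(v-y)\le t,
\end{equation}
the latter whenever $T$ is defined at both points.
\end{lemma}

\begin{proof}
Subtract from $\varphi$ a supporting affine function at $y$. The result
$\tilde\varphi$ takes values in $[0,t]$ on $y+S(y)$. If $v\in y+S(y)/2$ and
$z\in S(y)/2$, the second difference at $v$ in direction $z$ is at most $2t$.
By convexity, $z/2\in S(v)$, so $S(y)/4\subset S(v)$. If $v\in y+S(y)/8$,
this gives $y\in v+S(v)/2$, and we may exchange the two points. Moreover,
$(T(v)-T(y))\cdot(v-y)\le\tilde\varphi(2v-y)-\tilde\varphi(v)\le t$. This
proves \eqref{eq:engulf}.

For the volume, let $\varphi^*$ be the Legendre transform and put
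\[
\psi(x):=\varphi^*(x)+\varphi(y)-x\cdot y\ge0 .
\]
This function vanishes at some $x_*$, and $D:=\{\psi\le t\}$ is a convex body
of diameter at most $C_d$. By John's theorem,
$x_0+\mathcal E\subset D\subset x_0+d\mathcal E$ for a centered ellipsoid
$\mathcal E$. Let $x\in x_0+\mathcal E/2$ be a lifted site and let $v$ lie in
its cell. Then $v-y\in\partial\psi(x)$, so
\[
(v-y)\cdot e\le\psi(x+e)-\psi(x)\le t\qquad\text{for all }e\in\mathcal E/2 .
\]
All such cells therefore lie in $y+2t\mathcal E^\circ$, where
$\mathcal E^\circ$ is the polar ellipsoid. The set $x_0+\mathcal E/2$
contains a parallelepiped of diameter less than one and volume at least
$c|\mathcal E|$. If $|\mathcal E|\ge C\ell^d$, then \eqref{eq:count} yields
\[
c|\mathcal E|\le\kappa|2t\mathcal E^\circ|=Ct^d/|\mathcal E| .
\]
Since $t\ge\ell^2$, in either case $|\mathcal E|\le Ct^{d/2}$.

Let $z\in\frac t{4d}\mathcal E^\circ$. Then $|z\cdot(x-x_*)|\le t/2$ for
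$x\in D$. For $x\notin D$, the point $x_*+t(x-x_*)/\psi(x)$ belongs to $D$,
so $|z\cdot(x-x_*)|\le\psi(x)/2$. Consequently,
\[
\varphi(y\pm z)-\varphi(y)=\sup_x\{\pm z\cdot x-\psi(x)\}
\le\pm z\cdot x_*+t/2 .
\]
Thus $z\in S(y)$, and $|S(y)|\ge ct^d/|\mathcal E|\ge ct^{d/2}$.
\end{proof}

\subsection{A Faber--Krahn inequality on cells}

\begin{lemma}\label{lem:fk}
If $u$ is supported on sites of total mass at most $a\le1/2$, then
\[
\sum_xm_xu_x^2\le C(a^{2/d}+\ell^2)\,u^{\mathsf T}Hu .
\]
\end{lemma}

\begin{proof}
Put $V(y)=u_{T(y)}$ and
$\Gamma=\sum_F\lambda_F^{-1}|\Delta_Fu|^2\mathcal H^{d-1}|_F$, so that
$\Gamma(\T^d)\le2\kappa\,u^{\mathsf T}Hu$. We use the crossing argument of
\cite[Lemma~3.6]{Fen26}. Over the faces crossed by a generic segment
$[y,y+z]$, the numbers $\lambda_F|\nu_F\cdot z|$ add up to
$(T(y+z)-T(y))\cdot z$. By Cauchy--Schwarz,
\begin{equation}\label{eq:cross}
|V(y+z)-V(y)|^2\le\bigl((T(y+z)-T(y))\cdot z\bigr)
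\sum_{F\text{ crossed}}\frac{|\Delta_Fu|^2}{\lambda_F|\nu_F\cdot z|}.
\end{equation}
For fixed $z$, integration over $y$ distributes the crossing point on $F$
according to $|\nu_F\cdot z|\mathcal H^{d-1}$.

Set $t=C_1(a^{2/d}+\ell^2)$ with $C_1$ large, and suppose first that $t\le1$.
If $z\in S(y)/8$ and $v$ is a crossing point, then \eqref{eq:engulf} gives
$z\in S(v)$ and $|S(v)|\le4^d|S(y)|$. Hence
\[
\int_{\T^d}\int_{S(y)/8}\frac{|V(y+z)-V(y)|^2}{|S(y)|}\dd z\dd y
\le4^dt\int_{\T^d}\int_{\R^d}\frac{\1_{S(v)}(z)}{|S(v)|}\dd z\,\Gamma(\mathrm dv)
=4^dt\,\Gamma(\T^d).
\]
The set of $z\in S(y)/8$ with $V(y+z)\ne0$ has volume at most $Ca$. By
Lemma~\ref{lem:sections}, this is at most half the volume of $S(y)/8$ when
$C_1$ is large. The left side is then at least $c\int V^2$, as required.

If $t>1$, integrate \eqref{eq:cross} over $y\in\T^d$ and
$z\in[-1/2,1/2]^d$. Its prefactor is at most $C_d$, and $V$ vanishes on a set
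of volume at least $1/(2\kappa)$. Thus $\int V^2\le C\Gamma(\T^d)$.
\end{proof}

\subsection{The effect of one replacement}\label{sec:one}

Primes denote the quantities for the sample in which $X_1$ is replaced by
$q$.

\begin{lemma}\label{lem:replace}
For every $f\in\D_\kappa$ and every sample satisfying \eqref{eq:count},
\[
\sum_{i\ge2}|w_i'-w_i|^2+n\int|\phi'-\phi|^2\dd\mu\le C\varepsilon_n^2,
\qquad
|n(W_n'-W_n)-(w_1'-w_1)|\le C\ell^2 .
\]
\end{lemma}

\begin{proof}
By compactness and uniqueness, normalized weights, potentials and costs
converge when $f$ is approximated by its mollifications. Condition
\eqref{eq:count} does not involve $f$, so we may assume that $f$ is smooth.
For the same reason, the potential, the cost and the weights of the surviving
sites are continuous at $s=0,1$.

Fix $s$, and let $u$ be $\dot w$ minus one of its medians with respect to the
masses $m$. We estimate $u$ by Stampacchia's truncation method. For $k\ge1$,
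put
\[
\alpha_k:=\inf\{\alpha\ge0:m(u>\alpha)\le2^{-k}\},
\]
so that $\alpha_1=0$. Suppose that $\gamma:=\alpha_{k+1}-\alpha_k>0$, and let
$v=\min\{(u-\alpha_k)_+,\gamma\}$. This vector is supported on mass at most
$2^{-k}$, and it equals $\gamma$ on mass at least $2^{-k-1}$. By
\eqref{eq:response}, $v^{\mathsf T}Hv\le v^{\mathsf T}Hu\le\gamma/n$.
Lemma~\ref{lem:fk} gives
\[
\alpha_{k+1}-\alpha_k\le\frac Cn2^k\bigl(2^{-2k/d}+\ell^2\bigr).
\]
Sum over $k$, using $d>2$, and repeat the argument for $-u$. We obtain
\begin{equation}\label{eq:level}
m(|u|\ge\alpha)\ge a>0
\quad\Longrightarrow\quad
\alpha\le C\,\frac{a^{2/d}+\ell^2}{na}.
\end{equation}

Taking $a=k/n$, the $k$th largest value of $|u|$ on the background sites is
at most $C(n^{-2/d}k^{2/d-1}+\ell^2/k)$. Taking $a=m_q$ and $a=m_p$ gives
$s|u_q|+(1-s)|u_p|\le C\ell^2$. In particular $\sum_xm_x|u_x|\le C/n$. Since
$\dot w$ has mean zero, its median is $O(1/n)$. Therefore,
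\begin{gather*}
\sum_{i\ge2}\dot w_i^2\le
C\Bigl(n^{-4/d}\sum_{k\le n}k^{4/d-2}+\ell^4+\frac1n\Bigr)\le C\varepsilon_n^2,
\qquad s|\dot w_q|+(1-s)|\dot w_p|\le C\ell^2,\\
\int\dot\phi^2\dd\mu=\sum_xm_x\dot w_x^2\le\frac{C\varepsilon_n^2}{ns(1-s)} .
\end{gather*}
Integrating the square roots in $s$ proves the first claim. The second
follows from \eqref{eq:response} and integration by parts, as in
\cite[Lemma~3.3]{Fen26}:
\[
n(W_n'-W_n)=w_q(1)-w_p(0)-\int_0^1\bigl(s\dot w_q+(1-s)\dot w_p\bigr)\dd s.
\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:linear}}

Put $\bar w(x)=\E[w_1\mid X_1=x]$, and let $q$ be an independent sample from
$\mu$. Apply the Efron--Stein inequality conditionally on $X_1$. By
exchangeability and Lemma~\ref{lem:replace},
\begin{equation}\label{eq:wconc}
\E|w_1-\bar w(X_1)|^2\le\frac12\E\sum_{i\ge2}|w_i'-w_i|^2\le C\varepsilon_n^2 .
\end{equation}
Let $R=W_n-\frac1n\sum_i\bar w(X_i)$. On $\G$, Lemma~\ref{lem:replace} gives
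\[
n(R'-R)=\bigl(w_1'-\bar w(q)\bigr)-\bigl(w_1-\bar w(X_1)\bigr)+O(\ell^2).
\]
Hence $\Var(R)\le\frac n2\E|R'-R|^2\le Cv_n$, which is \eqref{eq:linear}.

If $\Var(W_n)/v_n\to\infty$, then $R-\E R$ is negligible after
standardization. The bounded independent variables $\bar w(X_i)$ have total
variance asymptotic to $n^2\Var(W_n)$. This tends to infinity because
$n^2v_n\ge1$, so Lindeberg's theorem applies.\qed

\begin{corollary}\label{cor:theta}
For $f\in\D_\kappa$,
\begin{gather}
\bigl|\sqrt{n\Var(W_n)}-\Theta\bigr|\le C\varepsilon_n,\label{eq:vartheta}\\
\Theta\le\|\E\phi\|+\||\xi|^2\|+C\varepsilon_n .\label{eq:thetaupper}
\end{gather}
\end{corollary}

\begin{proof}
The first bound follows from \eqref{eq:linear}, \eqref{eq:wconc} and
$0\le\E w_1=\E W_n\le C\sigma^2$. Efron--Stein and Lemma~\ref{lem:replace}
give $\|\phi-\E\phi\|\le C\varepsilon_n$. The second bound now follows from
\eqref{eq:dual}.
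\end{proof}

\section{Ratchets}\label{sec:ratchet}

In this section, $c$ and $C$ without subscripts depend only on $d$.

\subsection{The construction}

Write $y=(y_1,y')$ and $Z=[-5,5]^d$. Fix a smooth $10\Z^{d-1}$-periodic
function $\omega:\R^{d-1}\to[0,1]$ whose zero set in $[-5,5]^{d-1}$ is the
closed unit ball. We call $Z\cap\{|y'|\le1\}$ the channel. For $k\in\Z^d$,
let $s_k=1$ if $k_1<0$ and $s_k=-1$ otherwise. Given $0<\tau<1/100$ and
$b\ge1$, define $P=P^0+P^1$ by
\begin{align*}
P^0(y)&:=\omega(y')+\frac\tau{10^db},\\
P^1(y)&:=\frac1b\sum_{k\in\Z^d}
\Bigl[2\eta_\tau\bigl(y-10k-\tfrac{s_k}2e_1\bigr)
+\eta_\tau\bigl(y-10k+\tfrac{s_k}2e_1\bigr)\Bigr].
\end{align*}
Each cube $10k+Z$ contains two balls of radius $\tau$ carrying these bumps.
We call them the heavy ball and the light ball. Note that $P^0$ does not
depend on $y_1$. We always take $b$ large enough that $P\le2$.

For $K\ge1$, put $Q=[-r,r]\times[-Kr,Kr]^{d-1}$. We say that $f$ has a
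\emph{patch of size $r$ and scale $h$} if $4Q\subset(-1/2,1/2)^d$ and, after
a translation, $f(y)=P(y/h)$ on $4Q$.

\begin{proposition}\label{prop:ratchet}
The parameters $\tau,b,K$ can be chosen, depending only on $d$, so that for
every $\kappa\ge2$ there is $c_\kappa>0$ with the following property. If
$f\in\D_\kappa$ has a patch of size $r$ and scale $h\le c_\kappa r$, and
\[
\theta:=nh^d/b\in[1/8,1/4],
\]
then $\Theta\ge c_\kappa hr^{d/2+1}$.
\end{proposition}

No assumption is made outside the patch beyond $f\in\D_\kappa$. This will let
us place patches of all scales in a single density.

\subsection{The optimal map in one cube}

We first show that a small displacement outside the channel makes its wall
act as a reservoir at constant potential.

\begin{lemma}\label{lem:wall}
For each $\tau>0$ there is $\delta>0$ with the following property. Suppose
that $\varphi=\frac12(|y|^2+\phi)$ is convex on $\R^d$ and
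$\int_Z|\nabla\varphi-y|^2\omega(y')\dd y\le\delta$. After adding a constant
to $\phi$:
\begin{enumerate}
\item[(i)] $|\phi|\le\tau$ on $O:=\{|y|\le4,\ |y'|\ge1\}$;
\item[(ii)] $\phi\ge-1-\tau$ on $B_1$;
\item[(iii)] $|x-y|\le3$ whenever $x\in\partial\varphi(y)$ and one of $x,y$
lies in $B_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take any sequence $\varphi_j$ for which the integrals tend to zero. It
suffices to prove (i)--(iii) along a subsequence. The open set
$O^+=\operatorname{int}Z\cap\{|y'|>1\}$ is connected because $d\ge3$. After
adding constants, $\phi_j\to0$ in $H^1_{\rm loc}(O^+)$, and hence locally
uniformly on $O^+$ by convexity. The convex hull of $O^+$ is
$\operatorname{int}Z$, so the $\varphi_j$ are locally bounded there. A
subsequence converges locally uniformly to a convex function
$\varphi_\infty=\frac12(|y|^2+\phi_\infty)$ with $\phi_\infty=0$ on $O^+$.
By continuity this gives (i). The supporting planes at points $v\in O^+$ give
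$\phi_\infty(y)\ge-|y-v|^2$, which yields (ii).

Suppose that (iii) fails along a further subsequence. Write the two endpoints
as $z_j\in B_1$ and $z_j+t_je_j$, where $t_j>3$ and $|e_j|=1$. We may assume
that $z_j\to z$ and $e_j\to e$. The open ball with diameter $[z,z+3e]$ lies
in $Z$ and is wider than the channel. It therefore contains some $v\in O^+$,
and $|v-z|^2<3e\cdot(v-z)$. Any $v_j\in\partial\varphi_j(v)$ converges to
$v$. Whichever endpoint is $x_j$, monotonicity gives
\[
0\le\limsup_j\,(x_j-v_j)\cdot(y_j-v)\le|v-z|^2-3e\cdot(v-z)<0,
\]
a contradiction.
\end{proof}

Suppose now that $f$ has a patch and that $\theta\in[1/8,1/4]$. Consider a
cube $Z_k=h(10k+Z)$ inside $4Q$. Its light ball has $n\mu$-mass
$\theta+O(\tau)$ and its heavy ball has $n\mu$-mass $2\theta+O(\tau)$. Its
whole channel has $n\mu$-mass at most $(3+\tau)\theta<1$. Call $Z_k$
\emph{good} if
\[
h^{-d-2}\int_{Z_k}|\xi|^2\dd\mu\le\delta
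\]
and its channel contains no sample point outside the two balls. Let $I_k^+$
indicate that the heavy ball is occupied and the light ball is empty. Let
$I_k^-$ indicate the reverse. Put
\[
J_k:=\frac nh\int_{Z_k}\xi_1(y)P^1(y/h)\dd y,\qquad
\bar J_k:=s_k\theta\,(I_k^+-2I_k^-).
\]

\begin{lemma}\label{lem:cube}
If $Z_k$ is good, then $|J_k-\bar J_k|\le C\sqrt\tau$.
\end{lemma}

\begin{proof}
Rescale $Z_k$ to $Z$, divide the weights and $\phi$ by $h^2$, and multiply
masses by $n$. Apply Lemma~\ref{lem:wall}, adding the same constant to the
weights as to $\phi$.

Let $x$ be a site in one of the two balls. Its cell has mass one and lies in
$\{|y|\le4\}$ by (iii). The channel has mass less than one, so the cell meets
$O$. By (i) and \eqref{eq:dual}, $w_x\ge(1-\tau)^2-\tau$. Using the point of
$O$ nearest to $x$ in \eqref{eq:dual} gives $w_x\le1+\tau$. A site $x\in O$,
on the other hand, satisfies $w_x\le\phi(x)\le\tau$.

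Let $y$ be a point of one of the balls. By (iii) and goodness, $T(y)$ lies in
one of the balls or in $O$. The possible sites satisfy
\[
w_x-|x-y|^2\
\begin{cases}
\ \ge1-4\tau,&x\text{ in the same ball as }y,\\
\ \in[-8\tau,5\tau],&x\text{ in the other ball},\\
\ \le-1+3\tau-|x_1-y_1|^2,&x\in O .
\end{cases}
\]
Thus $y$ is sent to its own ball if that ball is occupied, and otherwise to
the other ball if that one is occupied. If both are empty, then $T(y)\in O$,
and (ii) forces $|\xi_1(y)|^2\le4\tau$. The two bumps have masses $\theta$ and
$2\theta$, and the vector from the light center to the heavy center is
$s_ke_1$. Integrating $\xi_1$ over the bumps proves the claim.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:ratchet}}

We will choose $\tau$ small, then $b$ large, then $K$ large. With these
fixed, suppose that the conclusion fails for some $\kappa$. There is then a
sequence of admissible $(f,n,r,h)$ along which
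\begin{equation}\label{eq:contra}
h/r\to0,\qquad\Theta=o\bigl(hr|Q|^{1/2}\bigr).
\end{equation}
In particular $n\to\infty$. The $o(\cdot)$ terms refer to this sequence and
may depend on $\tau,b,K,\kappa$. All inequalities are asserted far enough
along it. Put $U=h^2|Q|$.

\medskip\noindent\emph{Step 1: the local energy is small.}
Let $\chi$ be an $r^{-1}$-Lipschitz cutoff equal to one on $2Q$ and supported
in $3Q$. Define $A,\tilde A$ as in Lemma~\ref{lem:energy}. Put
$M_k=h^{-1}\|\xi\|_{L^\infty(Z_k)}$. Every cube $Z_j\subset4Q$ has
$\mu(Z_j)\ge ch^d$. Apply \eqref{eq:monotone} with $s=10\sqrt d\,h$, and
average with respect to $\mu$ over the cube containing
$y+2s\xi(y)/|\xi(y)|$. For $Z_k$ meeting $3Q$, this gives
\begin{equation}\label{eq:Mk}
M_k^2\le C+Ch^{-d-2}\int_{Z_k^*}|\xi|^2\dd\mu,
\end{equation}
where $Z_k^*$ is the concentric cube of side $Ch$. On $Z_k^*$, the function
$\chi$ varies by at most $Ch/r$. Hence
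\[
\tilde A\le CU+CA+C(h/r)^2\,\E\int_{4Q}|\xi|^2\dd\mu\le C(U+A),
\]
because Lemma~\ref{lem:theta} and \eqref{eq:contra} give
$\E\int_{4Q}|\xi|^2\dd\mu=o(hr|Q|)$. Now apply Lemma~\ref{lem:energy} with
$\Omega=4Q$ and $\bar f=2$. Since $\sigma\le Cb^{-1/d}h$,
\[
A\le Cb^{-1/d}\sqrt{U(U+A)}+o(U).
\]
For large $b$, this implies
\begin{equation}\label{eq:smallenergy}
A\le Cb^{-1/d}U .
\end{equation}

\medskip\noindent\emph{Step 2: the bumps carry a current.}
Let $\mathcal I$ index the cubes meeting $Q$, and let
$N=|\mathcal I|\asymp|Q|h^{-d}$. By Markov's inequality and
\eqref{eq:smallenergy}, the expected number of these cubes that are not good
is at most
\[
\frac A{\delta h^{d+2}}+\tau N\le\bigl(Cb^{-1/d}/\delta+\tau\bigr)N\le2\tau N,
\]
provided that $b$ is large in terms of $\tau$. We have $|J_k|\le M_k$ and
$|\bar J_k|\le1$. Also $\E\sum_{\mathcal I}M_k^2\le CN$ by \eqref{eq:Mk} and
\eqref{eq:smallenergy}. Lemma~\ref{lem:cube} and Cauchy--Schwarz yield
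\begin{equation}\label{eq:Jerror}
\E\sum_{k\in\mathcal I}|J_k-\bar J_k|\le C\sqrt\tau\,N .
\end{equation}
Computing the occupation probabilities as in \eqref{eq:current} gives
\begin{equation}\label{eq:Jmean}
s_k\E\bar J_k=\theta e^{-\theta}(1-e^{-\theta})^2+O(\tau)+o(1).
\end{equation}

Fix nonzero smooth functions $g_0,g_1\ge0$ supported in $[-1,1]$ and
$[-1,1]^{d-1}$, with $g_0$ even and nonincreasing on $[0,\infty)$. Define
\[
g(y):=r\,g_0(y_1/r)\,g_1\bigl(y'/(Kr)\bigr),\qquad
I:=\E\int_Q\partial_1g\;\xi_1\,P^1(y/h)\dd y .
\]
Then $|\partial_1g|\le C$, $|\nabla'g|\le C/K$ and $|D^2g|\le C/r$, where
$\nabla'$ is the gradient in $y'$. Moreover,
\[
s_k\partial_1g(10hk)=|\partial_1g(10hk)|,\qquad
\sum_{k\in\mathcal I}|\partial_1g(10hk)|\ge cN,
\]
and $\partial_1g$ varies by at most $Ch/r$ on each cube. By
\eqref{eq:Jerror} and \eqref{eq:Jmean}, for $\tau$ small in terms of $d$,
\begin{equation}\label{eq:Ilower}
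I\ge\frac{hN}n\bigl(c-C\sqrt\tau-o(1)\bigr)\ge\frac cb\,h|Q| .
\end{equation}

\medskip\noindent\emph{Step 3: nothing can carry the return current.}
Since $\E\mu_n=\mu$, we have $\E\int(g\circ T-g)\dd\mu=0$. The Taylor
remainder $g\circ T-g-\nabla g\cdot\xi$ vanishes unless $y$ or $T(y)$ lies in
$Q$. By Lemma~\ref{lem:theta} and \eqref{eq:contra},
\[
\Bigl|\E\int\nabla g\cdot\xi\dd\mu\Bigr|
\le\frac Cr\,\E\int|\xi|^2(\1_Q+\1_Q\circ T)\dd\mu
\le\frac Cr|Q|^{1/2}\||\xi|^2\|=o(h|Q|).
\]
The expectation on the left is the sum of $I$, a transverse term and a term
involving $P^0$. By \eqref{eq:smallenergy}, the transverse term satisfies
\[
\Bigl|\E\int\nabla'g\cdot\xi'\dd\mu\Bigr|\le\frac CK\sqrt{|Q|A}
\le\frac CK\,h|Q| .
\]
Since $\xi_1=\frac12\partial_1\phi$ and $P^0$ does not depend on $y_1$,
integration by parts gives
\[
\Bigl|\E\int_Q\partial_1g\;\xi_1\,P^0(y/h)\dd y\Bigr|
=\frac12\Bigl|\E\int_Q\partial_1^2g\;\phi\,P^0(y/h)\dd y\Bigr|
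\le\frac Cr|Q|^{1/2}\|\phi\|=o(h|Q|).
\]
Therefore $|I|\le(C/K+o(1))h|Q|$. If $K$ is a sufficiently large multiple of
$b$, this contradicts \eqref{eq:Ilower}.\qed

\section{Densities that are rough only in a ball}\label{sec:upper}

In this section, $f\in\D_\kappa$ agrees outside $B_r$, $0\le r\le1/2$, with a
Lipschitz function $f_0:\T^d\to[1/\kappa,\kappa]$. Constants may also depend
on the Lipschitz constant of $f_0$. We write $\M u$ for the centered
Hardy--Littlewood maximal function of the lift of $|u|$. The operator $\M$ is
bounded on $L^2(\T^d)$.

\subsection{Long displacements force a large potential}

We use the J\"orgens--Calabi--Pogorelov theorem: every convex Alexandrov
solution of $\det D^2\varphi=1$ on $\R^d$ is a quadratic polynomial
\cite[Chapter~4]{Fig17}.

\begin{lemma}\label{lem:pointwise}
For every $\epsilon>0$ there is $N\ge1$ such that, for $n\ge N$ and on $\G$,
\[
|\xi|^2\le\epsilon\M\phi+N\ell^2+Nr|\xi|\1_{B_{Nr}}
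\qquad\text{almost everywhere}.
\]
\end{lemma}

\begin{proof}
Otherwise take counterexamples with $N\to\infty$, at points $y$ where $\phi$
is differentiable, and put $a=|\xi(y)|$. Then $\ell/a\to0$, and $a\to0$ by
\eqref{eq:sup}. Moreover, either $a>Nr$ or $y\notin B_{Nr}$. Define
\[
\tilde\phi(z)=a^{-2}\phi(y+az),\qquad
\tilde\varphi=\tfrac12(|z|^2+\tilde\phi).
\]
The function $\tilde\varphi$ is convex and $|\nabla\tilde\varphi(0)|=1$. The
average of $|\tilde\phi|$ over every ball centered at zero is at most
$1/\epsilon$. Apply the interior gradient bound for convex functions to
$\tilde\phi+|\cdot-z|^2$ on the ball of radius $(1+|z|)^{d/(d+2)}$ around
$z$. This gives
\begin{equation}\label{eq:sublinear}
|\nabla\tilde\varphi(z)-z|\le C_\epsilon(1+|z|)^{d/(d+2)} .
\end{equation}
Along a subsequence, $\tilde\varphi$ converges locally uniformly to a convex
function $\varphi_\infty$, and the gradients converge almost everywhere.

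If a rescaled copy of $B_r$ meets a given bounded set, then its radius is
$O(1/N)$. Along a further subsequence, $f(y+az)$ therefore converges in
$L^1_{\rm loc}$ to a positive constant. Since $\ell/a\to0$, the definition of
$\G$ shows that the rescaled empirical measure, multiplied by $a^{-d}$,
converges vaguely to the same multiple of Lebesgue measure. By
\eqref{eq:sublinear}, preimages of bounded sets under $\nabla\tilde\varphi$
stay bounded. Hence $\nabla\varphi_\infty$ preserves Lebesgue measure.

The vectors that are subgradients of $\varphi_\infty$ at two different points
form a null set. Thus $|\partial\varphi_\infty(E)|=|E|$ for every Borel set
$E$, and $\varphi_\infty$ is a quadratic polynomial. The averages of
$|2\varphi_\infty-|z|^2|$ over centered balls are bounded, so
$2\varphi_\infty-|z|^2$ is constant. But $\varphi_\infty$ has a subgradient
of length one at the origin, a contradiction.
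\end{proof}

\subsection{The variance upper bound}

\begin{lemma}\label{lem:upper}
For all sufficiently large $n$,
$\Var(W_n)\le C\bigl(r^{d+2}n^{-1-2/d}+v_n\bigr)$.
\end{lemma}

\begin{proof}
Enlarging $r$ if necessary, assume that $r\ge\sigma$. Put $\bar\phi=\E\phi$,
and let $g$ be the mean-zero solution of
$-\operatorname{div}(f_0\nabla g)=f\bar\phi$. Elliptic regularity gives
$g\in C^1$ and $\|g\|_{H^2}\le C\|\bar\phi\|$. The H\"older and Sobolev
inequalities then give $\|\nabla g\|_{L^2(B_r)}\le Cr\|\bar\phi\|$. Testing
the equation with $\bar\phi$,
\[
\|\bar\phi\|^2=2\E\int\nabla g\cdot\xi\dd\mu
+2\E\int_{B_r}(f_0-f)\nabla g\cdot\xi\dd y .
\]
For the first term, use $\E\int(g\circ T-g)\dd\mu=0$ and the pointwise
inequality of \cite{BH93},
\[
|g(x)-g(y)-\nabla g(y)\cdot(x-y)|
\le C|x-y|^2\bigl(\M D^2g(x)+\M D^2g(y)\bigr).
\]
Since $g$ is deterministic, $\|(\M D^2g)\circ T\|=\|\M D^2g\|\le
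C\|\bar\phi\|$. We conclude that
\[
\|\bar\phi\|\le C\||\xi|^2\|+Cr\|\xi\1_{B_r}\| .
\]
Insert this in \eqref{eq:thetaupper} and apply Lemma~\ref{lem:pointwise}. By
Lemma~\ref{lem:theta}, $\|\M\phi\|\le C\Theta$, so this term can be absorbed
when $\epsilon$ is small. With $\epsilon$ and $N$ now fixed,
\begin{equation}\label{eq:absorb}
\Theta\le C\varepsilon_n+Cr\|\xi\1_{B_{Nr}}\| .
\end{equation}

Let $\Lambda\ge N$ be a large constant. If $\Lambda r>1/8$, the lemma follows
from Corollary~\ref{cor:poincare}. Otherwise apply Lemma~\ref{lem:energy}
with a cutoff between $B_{\Lambda r}$ and $B_{2\Lambda r}$, and with
$\Omega=B_{3\Lambda r}$. Using $\tilde A\le\kappa A$, we get
\[
r\|\xi\1_{B_{Nr}}\|\le C\Lambda^{d/2}\sigma r^{d/2+1}+C\Theta/\Lambda .
\]
For large $\Lambda$, the last term can be absorbed in \eqref{eq:absorb}.
Hence $\Theta\le C(\varepsilon_n+\sigma r^{d/2+1})$, and
\eqref{eq:vartheta} completes the proof.
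\end{proof}

\section{Proofs of the main theorems}\label{sec:proofs}

Fix $\tau,b,K$ as in Proposition~\ref{prop:ratchet}, and set
$\kappa_d=10^db/\tau$. Choose smooth $\beta_1,\beta_2:\R^d\to[0,1]$ with
disjoint compact supports in $B_1$, such that $\beta_1=1$ near the origin and
$\int\beta_2\ge2\int\beta_1$. For $0<h\le r\le1/2$, put
\[
u_{r,h}(y):=\beta_1(y/r)\bigl(P(y/h)-1\bigr)+t\beta_2(y/r),
\]
with $t$ chosen so that $\int u_{r,h}=0$. Since $|P-1|\le1$, we have
$|t|\le1/2$. Thus $1+u_{r,h}$ is a smooth density in $\D_{\kappa_d}$. It
equals one outside $B_r$, has gradient at most $C/h$, and has a patch of size
$cr$ and scale $h$.

Suppose that $f\in\D_{\kappa_d}$ agrees with a translate of $1+u_{r,h}$ on
the corresponding ball, that $h\le cr$, and that $nh^d/b\in[1/8,1/4]$.
Proposition~\ref{prop:ratchet} and \eqref{eq:vartheta} give
\begin{equation}\label{eq:lower}
\Var(W_n)\ge cr^{d+2}n^{-1-2/d}-Cv_n .
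\end{equation}

\subsection{Proof of Theorem~\ref{thm:worst}}

The upper bounds are Corollary~\ref{cor:poincare} and Lemma~\ref{lem:upper}.
For the lower bounds, set $h=(b/(4n))^{1/d}$. If $h\le cr$, apply
\eqref{eq:lower} to $f=1+u_{r,h}$. Otherwise $r^{d+2}n^{-1-2/d}\le Cv_n$, and
the lower bound in \eqref{eq:defect} is trivial. Taking $r=1/2$ gives the
lower bound in \eqref{eq:worst}, because $v_n=o(n^{-1-2/d})$ for $d\ge3$.\qed

\subsection{Proof of Theorem~\ref{thm:fixed}}

Let $h_j=(b2^{-j})^{1/d}$. Given disjoint balls $B_{r_j}(x_j)$, $j\ge j_0$,
that accumulate at only one point, define
\[
f:=1+\sum_{j\ge j_0}u_{r_j,h_j}(\,\cdot-x_j).
\]
This density lies in $\D_{\kappa_d}$ and is smooth away from that point. For
each large $n$, choose $j$ with $n2^{-j}\in[1/8,1/4]$. If $h_j/r_j\to0$, then
\eqref{eq:lower} holds with $r=r_j$.

For (a), take $r_j=j^{-2/(d+2)}$. The balls with $2^m\le j<2^{m+1}$ fit
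disjointly in a cube of side $C2^{m/d-2m/(d+2)}$. These side lengths are
summable because $d>2$. For large $j_0$, the cubes can therefore be placed in
a row that converges to a point. Since $r_j^{d+2}\asymp(\log n)^{-2}$,
\eqref{eq:lower} gives the variance bound. Theorem~\ref{thm:linear} gives the
Gaussian limit.

For (c), take $r_j=h_j^{s/(d+2)}$. These radii are summable, so the balls can
be placed in a row. For $1\le p<sd/(d+2)$,
\[
\sum_j\|\nabla u_{r_j,h_j}\|_{L^p}^p\le C\sum_jr_j^dh_j^{-p}<\infty,
\]
so $f\in W^{1,p}$. The main term in \eqref{eq:lower} has order
$n^{-1-(2+s)/d}$. It dominates $v_n$ because $s<2$ and $d\ge4$.

For (b), fix $f\in\D_\kappa$ and put $u_n=\E\phi/\sigma$. By
Corollary~\ref{cor:poincare}, this sequence is bounded in $H^1$. For smooth
$g$, the identity $\E\int(g\circ T-g)\dd\mu=0$ gives
\[
\Bigl|\int\nabla g\cdot\nabla u_n\dd\mu\Bigr|
\le\|D^2g\|_{L^\infty}\frac{\E W_n}\sigma\longrightarrow0 .
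\]
Every weak limit $u$ therefore satisfies $\int|\nabla u|^2\dd\mu=0$ and
$\int u\dd\mu=0$, so $u=0$. Rellich's theorem gives $\|\E\phi\|=o(\sigma)$.
By \eqref{eq:sup},
\[
\||\xi|^2\|^2\le\delta_n^2\,\E W_n+Cn^{-10}=o(\sigma^2).
\]
Since $\varepsilon_n=o(\sigma)$, Corollary~\ref{cor:theta} yields
$n\Var(W_n)=o(\sigma^2)$.\qed

\end{document}
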